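# Unlabelled Sensing with Chosen Correspondences: Exact Limits under Heavy Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sresth, Rajwade and Mulleti proposed to assist the unlabelled sensing of a $d$-dimensional vector with $m<d$ correspondences supplied by an expert. We determine how much such help can achieve when the correspondences are requested adaptively, after all $N\ge d$ measurements have been seen. Consider a Gaussian matrix, a unit vector and a fixed noise variance $\sigma^2$. Let $1\ll m\ll N$ and $\log^{3/2}N\ll d$, and suppose only $o(\sqrt{Nd})$ measurements are guaranteed to be in place. We prove that the minimax mean squared error is asymptotic to
$$\Big(1+\frac{2m\log(N/m)}{(1+\sigma^2)d}\Big)^{-1}.$$
It is attained by annotating the $m$ measurements of largest magnitude. Thus $o(d)$ well-chosen correspondences can give vanishing error, and adaptivity brings no further first-order gain. Under the same assumptions, the error stays bounded away from zero if the correspondences are fixed in advance or requested by naming rows of the matrix. We also treat a range of vanishing noise levels, and we obtain a sharp annotation threshold for sparse binary vectors under similar restrictions.

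## I. Introduction

In unlabelled sensing, a vector is observed through linear measurements whose order has been lost. Without noise, $2d$ generic measurements determine every $d$-dimensional vector [2]. With noise, the problem is much harder. Recovering the permutation requires a signal-to-noise ratio (SNR) polynomial in the number of measurements [3], [4]. Estimating the vector alone requires an SNR that grows with $d$ [5], [6].

Side information can remove this obstacle. Slawski and Ben-David [7] assume that few measurements are displaced. Sresth, Rajwade and Mulleti [1] add $m<d$ known correspondences, motivated by an expert who annotates point pairs in two images. They bound the error of an $\ell_1$-regularized estimator and ask how such annotations are best used. Randomly chosen known pairs are also studied experimentally in [8].

In these works, the known pairs do not depend on the data. An expert, however, can be told which points to annotate, and each request can depend on the earlier answers. What is the smallest error that $m$ annotations can then give?

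We answer this question asymptotically for Gaussian matrices under heavy shuffling. At a fixed noise level and with $N\gg d$, this is where annotation matters: under sparse shuffling, the error already has the same order as with all correspondences known. Under the conditions of Sections III and IV, we prove three results.

- The exact minimax error over all adaptive strategies is attained by a single batch of requests.
- The direction of a request is decisive. Asking which row produced a measurement can give vanishing error with $o(d)$ requests. Asking which measurement came from a row cannot.
- For sparse binary vectors, an annotation is worth $\frac12\log(1+\sigma^{-2})+\log(N/m)/(1+\sigma^2)$ nats, to first order.

Sampling extreme responses is an old idea, known from selective genotyping [9] and two-phase designs [10]. The closest theory we know is on distributed estimation of a correlation. There, one party sends the index of its largest sample [11], and interaction does not improve the minimax error [12]. Limits on the adaptive choice of rows in labelled sensing appear in [13].

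Those lower bounds do not apply here. Our estimator sees both lists in full, and every answer changes the set of matchings that remain possible. The bounds in [3]–[6] allow no requests. To our knowledge, ours are the first lower bounds for noisy unlabelled sensing with data-dependent annotation. Their main ingredient is a bound on the likelihood of the unannotated data, which is a permanent, holding simultaneously for all sets of annotated pairs.

Section II gives the model and the estimator. Section III states the main bounds, and Section IV applies them to sparse vectors. All proofs are in the Appendix.

## II. Problem Formulation

Let $A\in\mathbb R^{N\times d}$, $N\ge d$, have rows $a_1,\dots,a_N$. For an unknown unit vector $x$ and an unknown permutation $\pi$, we observe $A$ and
$$y_j=a_{\pi(j)}^{\mathrm T}x+\epsilon_j,\qquad j=1,\dots,N. \tag{1}$$
Our assumptions are as follows.

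- **(A1)** The entries of $A$ are i.i.d. $\mathcal N(0,1)$.
- **(A2)** The $\epsilon_j$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $A$, with $\sigma>0$ known.
- **(A3)** After seeing $(A,y)$, we make $m$ adaptive queries. A *measurement query* names $j$ and returns $\pi(j)$. A *row query* names $i$ and returns $\pi^{-1}(i)$.
- **(A4)** The permutation moves at most $k$ indices. Neither $x$ nor $\pi$ depends on $A$ or the noise.

Define
$$\mathcal R=\inf\ \sup_{x,\pi}\ \mathbb E\|\hat x-x\|_2^2,$$
where the infimum is over all query strategies and estimators, with no limit on computation. The estimate $\hat x=0$ shows that $\mathcal R\le1$. Let $\mathcal R_{\rm row}$ be the same quantity when only row queries are allowed.

Lower bounds on $\mathcal R_{\rm row}$ apply to every estimator in the model of [1]. Indeed, one can query rows $1,\dots,m$ and align each returned pair by swapping two entries of $y$. This produces an instance of that model without increasing the number of mismatches.

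All limits are taken with $m\to\infty$, $m/N\to0$ and $\sigma$ bounded above. We write
$$\rho=\frac1{\sqrt{1+\sigma^2}},\qquad \tau=\sigma\rho,\qquad \lambda=\log\frac Nm,\qquad \Delta=\frac{\log^{3/2}N}{\tau}+\frac{(N-k+1)^2}{N\tau^2}.$$
The quantity $\Delta$ will bound the information available before any query is made.

Our estimator queries the set $S$ of the $m$ measurements of largest magnitude and returns
$$\hat x=\frac{\rho^2\sum_{j\in S}y_j\,a_{\pi(j)}}{d+\rho^4\sum_{j\in S}y_j^2}. \tag{2}$$

## III. Theoretical Guarantees

**Theorem 1.** *Assume (A1)–(A4) and $\Delta=o(d)$. Suppose that either*

*(a) $\sigma$ is fixed and $m<d$, or*

*(b) $\sigma\to0$ and $m\log(N/m)=O(d)$.*

*Then*
$$\mathcal R=(1+o(1))\Big(1+\frac{2m\log(N/m)}{(1+\sigma^2)d}\Big)^{-1}, \tag{3}$$
*and the estimator (2) attains this error. Moreover, $\mathcal R_{\rm row}\ge(1-o(1))\big(1+\frac{m}{\sigma^2d}\big)^{-1}$ in case (a), and $\mathcal R_{\rm row}\to1$ in case (b).*

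We note three consequences.

1. Take $N=d^2$, $k=N$ and $\sigma$ fixed. If $d/\log d\ll m\ll d$, then $\mathcal R\to0$ while $\mathcal R_{\rm row}\to1$. The same budget gives either accurate recovery or no improvement over $\hat x=0$.
2. The estimator (2) is non-adaptive and discards the unannotated rows. Neither restriction costs anything to first order.
3. For $k=N$, case (b) covers all vanishing noise levels $\sigma\gg d^{-1}\log^{3/2}N$. Reducing the noise within this range does not change the leading term. Some restriction on $\sigma$ is necessary, since noiseless unlabelled data determine $x$ when $N>d$ [5].

The next result holds for any prior on the unit sphere. Define
$$\mathcal C=\frac12\log\Big(1+\frac1{\sigma^2}\Big)+\frac{\log(N/m)}{1+\sigma^2}.$$
The first term is the capacity of an ordinary labelled measurement. The second is the gain from choosing it.

**Theorem 2.** *Assume (A1)–(A4) and $N-k=o(N)$. Let $x$ have a prior under which every ball of radius $r$ has mass at most $e^{-H}$. Suppose that $\Delta=o(H)$ and $m\mathcal C\le(1-\varepsilon)H$ for a fixed $\varepsilon>0$. Then there is a distribution of $\pi$ under which every strategy satisfies $\mathbb P(\|\hat x-x\|_2\le r)\to0$.*

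This gives a criterion valid for every number of mismatches.

**Corollary 1.** *Let $\sigma$ be fixed, $m<d=o(N)$ and $\log^{3/2}N=o(d)$. For arbitrary $k\le N$, we have $\mathcal R\to0$ if and only if*
$$\frac1d\Big(m\log\frac Nm+\frac{(N-k)^2}{N}\Big)\to\infty.$$

The proof also gives $\mathcal R=O(d/N)$ without queries when $k\le N/2$. This is the order obtained with all correspondences known.

## IV. Application to Sparse Vectors

The constant $\mathcal C$ in Theorem 2 cannot be reduced. Let $\mathcal X_s$ be the set of vectors with $s$ entries equal to $s^{-1/2}$ and all others zero. Let $\mathcal R_s$ be the minimax error over $\mathcal X_s$.

**Theorem 3.** *Assume (A1)–(A4) and $s=o(d)$, and fix $\varepsilon>0$.*

*(i) If $m\mathcal C\ge(1+\varepsilon)s\log(d/s)$, then $\mathcal R_s\to0$. It suffices to query the set $S$.*

*(ii) If $m\mathcal C\le(1-\varepsilon)s\log(d/s)$ and $\Delta=o(s\log(d/s))$, then $\liminf\mathcal R_s>0$.*

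For labelled measurements, Reeves, Xu and Zadik [14] proved a threshold of this form, for sufficiently sparse vectors and high SNR, with only the first term of $\mathcal C$. The second term can bring the number of annotations below the sparsity. For example, with $s=\sqrt d$, $k=N=d^3$ and $\sigma=1$, the threshold is $m\sim0.4s$.

## V. Conclusion

Under the conditions of Theorem 1, the best use of an expert is to annotate the largest measurements, and (3) is the resulting error. Our results are asymptotic and assume a Gaussian matrix and a known signal norm. We have not determined the exact error when $N-k$ is of order $\sqrt{Nd}$, or when $m$ is proportional to $d$ and $\sigma\to0$.

## Appendix

The proofs use Lemmas 1–4, which are stated and proved at the end. "W.h.p." means with probability $1-o(1)$.

### A. Preliminaries

From now on, $y$ denotes the rescaled vector $\rho y$. With $u_i=a_i^{\mathrm T}x$, the pairs $(u_{\pi(j)},y_j)$ are i.i.d. standard bivariate normal with correlation $\rho$, and $\rho^2+\tau^2=1$.

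Let $\phi_v$ be the $\mathcal N(0,v^2)$ density and $\phi=\phi_1$. Put
$$L(u,y)=\frac{\phi_\tau(y-\rho u)}{\phi(y)},\qquad L_{ij}=L(u_i,y_j).$$
The function $L$ is symmetric and integrates to one against $\phi$ in either argument. For independent standard normal arguments, $\mathbb EL^2=\tau^{-2}$. Let $Q$ be the law under which all entries of $(A,y)$ are independent standard normal. Given $(x,\pi)$, the data have density $\prod_jL_{\pi(j)j}$ with respect to $Q$.

**Extreme values.** We have $L_{ij}\le M_j:=\tau^{-1}e^{y_j^2/2}$. W.h.p., all $|u_i|$ and $|y_j|$ are at most $2\sqrt{\log N}$. Truncation at this level and Markov's inequality give
$$\frac1N\sum_jM_j=O_P\big(\sqrt{\log N}/\tau\big). \tag{4}$$

Let $Y=\sum_{j\in S}y_j^2$. Let $Y^*$ be the sum of the $m$ largest numbers among all the $u_i^2$ and $y_j^2$. For fixed $\varepsilon\in(0,1)$,
$$Y\le Y^*\le2m\lambda+O_P(m),\qquad \mathbb P\big(Y<2(1-\varepsilon)m\lambda\big)=o(1/\lambda). \tag{5}$$
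The first bound follows from $\mathbb E(y_j^2-2\lambda)_+\le2m/N$. For the second, the number of $j$ with $y_j^2\ge2(1-\varepsilon)\lambda$ is binomial, with mean eventually at least $me^{\varepsilon\lambda/2}$. Chebyshev's inequality then applies.

**The prior on permutations.** Put $\ell=N-k$. In all lower bounds, $F$ is a uniform $\ell$-subset of the indices, and $\pi$ is uniform among the permutations fixing $F$ pointwise. Since we bound Bayes risks, we may assume that the strategy is deterministic and that every query reveals a new pair.

**The query tree.** For fixed $(A,y)$, the strategy is a tree. A leaf $T$ lists $m$ pairs $(i,j)$, and it is reached exactly when $\pi(j)=i$ for all of them.

Given a positive $N\times N$ matrix $w$, set $W(T)=\prod_{(i,j)\in T}w_{ij}$. A row query names a row of $w$, and a measurement query names a column. Let $\Sigma(T)$ be the product of the sums of the $m$ lines named on the way to $T$. At each node, the normalized weights of the answers add up to at most one. Hence
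$$\sum_T\frac{W(T)}{\Sigma(T)}\le1. \tag{6}$$
For a vector $x$ of any norm and a constant $\beta\in(0,1]$, we write $W_x$ and $\Sigma_x$ for the choice
$$w_{ij}=L(a_i^{\mathrm T}x,y_j)/N\quad(i\ne j),\qquad w_{jj}=\beta.$$

### B. Proof of Theorem 1

**Upper bound.** Given $y$, the rows $a_{\pi(j)}$ are independent with laws $\mathcal N(\rho y_jx,\,I-\rho^2xx^{\mathrm T})$. Therefore
$$\sum_{j\in S}y_ja_{\pi(j)}=\rho Yx+\sqrt Y\,\xi,\qquad \xi\sim\mathcal N(0,I-\rho^2xx^{\mathrm T}). \tag{7}$$
The estimator (2) is $\rho/(d+\rho^2Y)$ times this vector. Its conditional risk is at most
$$\frac{d^2+\rho^2Yd}{(d+\rho^2Y)^2}=\frac d{d+\rho^2Y}.$$
Now apply (5). The exceptional probability $o(1/\lambda)$ is negligible, because the leading term in (3) is at least $1/(1+2\lambda)$.

**Lower bound in case (a).** Let $x$ be uniform on the sphere. The idea is to compare $x$ with a slightly longer vector that explains the annotated pairs almost as well.

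Put $t=(2\rho^2m\lambda+m/\sigma^2)/d$. For a strategy using only row queries, put $t=m/(\sigma^2d)$ instead. Fix $\varepsilon\in(0,1)$ and let $t^*=t+\varepsilon(1+t)$. Since $\lambda\to\infty$, both claims follow if the event
$$\mathcal S=\{\|\hat x-x\|^2\le1/(1+t^*)\}$$
has probability $o(1)$. On $\mathcal S$, let $z=\hat x/\|\hat x\|$ and $q=z^{\mathrm T}x$. Then $q>0$ and $q^2\ge t^*(1-q^2)$.

Choose a constant $\kappa_0\le\varepsilon/16$, sufficiently small in terms of $\sigma$. Put $\kappa=\kappa_0/(1+t)$ and $\beta=\varepsilon\kappa_0/8$. Draw a uniform unit vector $\eta\perp x$, independently of everything else given $x$, and define
$$x'=x+\sqrt\kappa\,\eta,\qquad \omega=\frac{\sqrt\kappa\,x-\eta}{\sqrt{1+\kappa}}.$$
The pair $(x'/\|x'\|,\omega)$ is a uniform orthonormal pair. Thus, given $x'$, the vector $\omega$ is uniform on the unit sphere of $x'^\perp$.

*Step 1: the annotated pairs.* Let $\mathcal E$ be the event that $\mathcal S$ holds and
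$$|z^{\mathrm T}\eta|\le d^{-1/4}\sqrt{1-q^2},\qquad \sum(a_i^{\mathrm T}\eta)^2\le(1+\tfrac\varepsilon4)m,\qquad \sum(y_j-\rho u_i)\,a_i^{\mathrm T}\eta\ge0.$$
Both sums run over the pairs $(i,j)\in T$ with $i\ne j$.

Since $\log N=o(d)$, w.h.p. $\max_i\|a_i\|^2\le(1+o(1))d$. Condition on everything except $\eta$. By Markov's inequality, the first two conditions hold together with probability at least $\varepsilon/5-o(1)$. They are invariant under $\eta\mapsto-\eta$, while the last sum changes sign. Hence
$$\mathbb P(\mathcal E)\ge\tfrac\varepsilon{10}\mathbb P(\mathcal S)-o(1).$$
Expanding the square in $\phi_\tau$ shows that, on $\mathcal E$,
$$W_x(T)\le W_{x'}(T)\exp\Big((1+\tfrac\varepsilon4)\frac{\kappa m}{2\sigma^2}\Big). \tag{8}$$

*Step 2: the line sums.* If $U\sim\mathcal N(0,1+\kappa)$ and $v^2=1+\rho^2\kappa$, then
$$\mathbb EL(U,y)=\phi_v(y)/\phi(y)\le e^{\rho^2\kappa y^2/2}.$$
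Apply Lemma 3 to the pairs $(a_{\pi(j)}^{\mathrm T}x',y_j)$. Use the kernel $L(u,y)e^{-\rho^2\kappa y^2/2}$ for columns, and the kernel $L$, with the roles of the coordinates exchanged, for rows.

The second moment and the mean of the diagonal term in that lemma are Gaussian integrals that converge at $\kappa=0$. They therefore remain bounded for $\kappa\le\kappa_0$. Using $\beta+c\le e^{\beta+c-1}$ and (5), we obtain w.h.p.
$$\log\Sigma_{x'}(T)\le(1+\tfrac\varepsilon4)\rho^2\kappa m\lambda+\beta m+o(m). \tag{9}$$
The first term is absent if only row queries are used.

*Step 3: a small cap.* On $\mathcal E$,
$$z^{\mathrm T}\omega\ge\sqrt{1-q^2}\ \frac{\sqrt{\kappa t^*}-d^{-1/4}}{\sqrt{1+\kappa}}.$$
The component of $z$ orthogonal to both $x'$ and $\omega$ has norm at most $\sqrt{1-q^2}$. Also, $\varepsilon\kappa_0\le\kappa t^*\le2\kappa_0$. Hence $\omega$ lies within an angle $\varphi$ of the projection of $z$ onto $x'^\perp$, where
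$$\cot^2\varphi=\frac{\kappa t^*}{1+\kappa}-o(1).$$
For fixed $(x',A,y,T)$, this cap has measure at most $(\sin\varphi)^{d-2}$ by Lemma 4(i).

*Step 4: change of measure.* Apply Lemma 1, with $\Gamma=o(d)$, to the indicator that $\mathcal E$ and (9) hold, averaged over $\eta$. By (8) and (9), on this event
$$W_x(T)\le\frac{W_{x'}(T)}{\Sigma_{x'}(T)}\exp\Big(\frac d2\big[(1+\tfrac\varepsilon4)\kappa t+2\beta+o(1)\big]\Big).$$
Integrate over $\omega$ using Step 3, and then sum over $T$ using (6). This gives
$$\mathbb P(\mathcal E)\le o(1)+\exp\Big(\frac d2\Big[(1+\tfrac\varepsilon4)\kappa t+2\beta-\log\Big(1+\frac{\kappa t^*}{1+\kappa}\Big)+o(1)\Big]\Big).$$
The logarithm is at least $\kappa t+\varepsilon\kappa_0-4\kappa_0^2$. Since $\kappa t\le\kappa_0$, the bracket is at most $-\varepsilon\kappa_0/4+o(1)$. Thus $\mathbb P(\mathcal S)\to0$.

**Lower bound in case (b).** Now $m=o(d)$. Let $x$ be uniform, take $\beta=1$, and take $\Gamma=o(d)$ in Lemma 1. Put $t=2\rho^2m\lambda/d$, or $t=0$ if only row queries are used. Fix $\varepsilon>0$, set $D=1/((1+\varepsilon)(1+t))$, and let $\kappa\in(0,1)$ be a small constant.

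Apply Lemma 3 to the rows, with kernel $L(u,y)\mathbf 1\{|u|\le2\sqrt{\log N}\}$. Its second moment is $O(\sqrt{\log N}/\tau)$, and its diagonal term is bounded by (4). Thus, w.h.p., the row queries contribute a factor at most $e^{o(d)}$ to $\Sigma_x(T)$, and $Y\le(2+o(1))m\lambda$. Let $I_x(T)$ be the indicator of these two bounds.

For fixed $(A,y,T)$, the product $W_x(T)I_x(T)$ depends on $x$ only through its projection onto the span of the $m$ annotated rows. With $x'=\sqrt{1+\kappa}\,x$, Lemmas 1 and 4(ii) give
$$\mathbb P(\|\hat x-x\|^2\le D)\le o(1)+e^{o(d)}\Big(\frac{D(1+\kappa)}{D+\kappa}\Big)^{d/2}\,\mathbb E_{x'}\mathbb E_Q\sum_TW_{x'}(T)I_{x'}(T). \tag{10}$$
By (6), the last sum is at most $\max_T\Sigma_{x'}(T)I_{x'}(T)$. With only row queries, this is at most $e^{o(d)}$.

For general strategies, put $\zeta_i=\rho a_i^{\mathrm T}x'$, $v^2=1+\rho^2\kappa+\tau^2$, and
$$c(y)=\frac{\sum_i\phi_\tau(y-\zeta_i)}{N\phi_v(y)}.$$
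Column $j$ has sum at most $e^{(v^2-1)y_j^2/2}(1+c(y_j))$. Since $\tau\to0$,
$$\max_T\Sigma_{x'}(T)I_{x'}(T)\le e^{\kappa td/2+o(d)}\,6^m\prod_{j=1}^N\max\{1,c(y_j)/5\}. \tag{11}$$

We bound the $Q$-expectation of the last product. Divide the real line into intervals $b$ of length $\tau$. Let $n_b$ count the $\zeta_i$ in $b$, and put $\mu_b=\mathbb En_b$. Define the probability densities
$$p_b(y)=\mathbb E\big[\phi_{\sqrt2\tau}(y-\zeta_1)\mid\zeta_1\in b\big].$$
They satisfy $\sum_b\mu_bp_b=N\phi_v$, and $\phi_\tau(y-\zeta)\le\sqrt{2e}\,p_b(y)$ for $\zeta\in b$. Using $\phi\le2\phi_v$ and $2\sqrt{2e}<5$, we get
$$\int\max\{1,c(y)/5\}\,\phi(y)\,dy\le1+\frac1N\sum_b(n_b-2\mu_b)_+.$$

Multinomial counts are negatively associated [17]. In particular, the expectation of a product of nonnegative increasing functions of distinct counts is at most the product of the expectations. Also, $\mathbb Ee^{n_b}\le e^{2\mu_b}$ gives $\mathbb Ee^{(n_b-2\mu_b)_+}\le\min\{2,e^{2\mu_b}\}$. The product in (11) therefore has expectation at most
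$$\exp\Big(2\sum_b\min\{1,\mu_b\}\Big)=\exp\big(O(\sqrt{\log N}/\tau)\big)=e^{o(d)}.$$

In both cases, the last term of (10) is at most
$$\exp\Big(\frac d2\Big[\log\frac{D(1+\kappa)}{D+\kappa}+\kappa t+o(1)\Big]\Big).$$
Since $t$ is bounded, the bracket equals $-\varepsilon(1+t)\kappa+O(\kappa^2)+o(1)$. For small $\kappa$ it is negative and bounded away from zero, which completes the proof. ∎

### C. Proof of Theorem 2

Since $\mathcal C\to\infty$, we have $m=o(H)$. Use Lemma 1 with $\beta=1$ and $\Gamma=o(H)$. Let $\Lambda$ be the product of the $L_{ij}$ over the off-diagonal pairs of $T$. We claim that w.h.p.
$$\log\Lambda\le(1-\varepsilon/2)H. \tag{12}$$
Passing to subsequences, we may assume that $\sigma$ converges. If $\sigma\to0$, then $L_{ij}\le M_j$ and (5) give, w.h.p.,
$$\log\Lambda\le m\log(1/\tau)+Y/2\le(1+o(1))m\mathcal C,$$
which proves (12).

Otherwise, choose a constant $\gamma\in(0,\varepsilon/4]$ for which $\mathbb E_QL^{2+2\gamma}$ stays bounded. Substituting $u=\rho y+\tau g$, with $g$ standard normal, gives
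$$\int L(u,y)^{1+\gamma}\phi(u)\,du=\tau^{-\gamma}\,\mathbb Ee^{\gamma(\rho^2y^2/2+\rho\tau yg-\rho^2g^2/2)}\le\tau^{-\gamma}e^{\gamma(1+\gamma)\rho^2y^2/2}.$$
The same bound holds with $u$ and $y$ exchanged.

Consider the weights $L_{ij}^{1+\gamma}/N$ off the diagonal and $1$ on it. Their leaf weight is $W_x\Lambda^\gamma$. Apply Lemma 3 to $L^{1+\gamma}$ divided by the last bound, for rows and for columns, and use the bound on $Y^*$ in (5). W.h.p., the product of line sums satisfies
$$\log\Sigma(T)\le\gamma(1+\gamma)m\mathcal C+o(H).$$
By Lemma 1 and (6), inequality (12) fails with probability at most
$$o(1)+\exp\big(\gamma(1+\gamma)(1-\varepsilon)H-\gamma(1-\varepsilon/2)H+o(H)\big)=o(1).$$

Finally, $W_x(T)/\Lambda$ does not depend on $x$, and its sum over $T$ is at most $2^m$ by (6). For fixed $(A,y,T)$, the ball of radius $r$ about $\hat x$ has prior mass at most $e^{-H}$. Another application of Lemma 1 gives
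$$\mathbb P(\|\hat x-x\|\le r)\le o(1)+2^me^{\Gamma+(1-\varepsilon/2)H-H}=o(1).\qquad∎$$

### D. Proof of Corollary 1

The estimator (2) has risk $O(d/(m\lambda))$ for every $k$. If $\pi$ has $\ell'\ge\ell$ fixed points, then $\sum_jy_ja_j$ has mean $\rho\ell'x$. Each summand has second moment $O(d)$ and is independent of all but at most two others. The normalized sum therefore has risk $O(Nd/\ell^2)$. Taking the better of the two estimators proves sufficiency.

Conversely, suppose $m\lambda+\ell^2/N=O(d)$ along a subsequence. Then $\ell=o(N)$ and $m\mathcal C+\Delta=O(d)$. For any sequence $r\to0$, Lemma 4(i) lets us apply Theorem 2 to the uniform prior with $H=(d-1)\log(1/r)$. This rules out $\mathcal R\to0$. ∎

### E. Proof of Theorem 3

Put $H_s=s\log(d/s)$. We have $|\mathcal X_s|\ge e^{H_s}$. Given $x\in\mathcal X_s$, at most $e^{\delta H_s+O(s)}$ members of $\mathcal X_s$ have exactly $\delta s$ nonzero entries outside its support. Each is at squared distance $2\delta$ from $x$.

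Under the uniform prior, a ball of radius $r$ thus has mass at most $e^{-(1-2r^2-o(1))H_s}$. Theorem 2 with a small constant $r$ proves (ii).

For (i), let $A_S$ have rows $a_{\pi(j)}$, $j\in S$, and minimize $\|A_Sx'-\rho y_S\|$ over $x'\in\mathcal X_s$. At $x'=x$, the residual is $\mathcal N(0,\tau^2I_m)$, so w.h.p. its norm is at most $\tau\sqrt{2m}$.

Condition on $y$ and on the columns of $A$ in the support of $x$. Fix $\delta_0>0$ and consider a candidate $x'$ with $\delta\ge\delta_0$. Its residual has law $\mathcal N(b,\delta I_m)$ for some vector $b$. Taking the inner product with $y_S/\sqrt Y$ and using (7), we find
$$\|b\|\ge\delta\rho\sqrt Y-\|\xi_{\operatorname{supp}x}\|=\delta\rho\sqrt Y-O_P(\sqrt s),$$
uniformly over the candidates.

Bound the Gaussian measure of a ball by its volume times the largest density on it. W.h.p., the conditional probability of a residual norm at most $\tau\sqrt{2m}$ is at most
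$$\Big(\frac{2e\tau^2}{\delta}\Big)^{m/2}\exp\Big(-\frac{(\|b\|-\tau\sqrt{2m})_+^2}{2\delta}\Big)\le e^{-\delta m\mathcal C+o(m\mathcal C)}.$$
Here we used (5) and $s+m=o(m\mathcal C)$. Since $m\mathcal C\ge(1+\varepsilon)H_s$, a union bound excludes all these candidates. The loss is bounded and $\delta_0$ is arbitrary, so $\mathcal R_s\to0$. ∎

### F. Lemmas

**Lemma 1 (removing the unannotated data).** *Let $\ell=o(N)$, fix $\beta\in(0,1]$, and let $x$ have any prior on the unit sphere. If $m+\Delta=o(\Gamma)$, there is an event $\mathcal G$ of probability $1-o(1)$ such that, for every strategy and every $f\ge0$,*
$$\mathbb E\big[f(x,A,y,T)\mathbf 1_{\mathcal G}\big]\le e^{\Gamma}\,\mathbb E_x\mathbb E_Q\sum_Tf(x,A,y,T)\,W_x(T).$$
*If $\sigma$ is fixed, $m<d$ and $\Delta=o(d)$, the same holds for some $\Gamma=o(d)$.*

*Proof.* Restrict $(L_{ij})$ to $F^c\times F^c$, and delete a set $I$ of rows and a set $J$ of columns with $|I|=|J|\le m$. Let $n$ be the size of the remaining matrix. Let $\Gamma_1$ be the maximum of $\log(\operatorname{per}/n!)$ over all such deletions.

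Put $\alpha=(\ell+1)/N$, $\bar L=N^{-1}\sum_jL_{jj}$, and
$$\Gamma_2=m\log\frac N{k-m}+\ell\log_+\bar L+\sum_j\log_+\frac{\alpha L_{jj}}\beta.$$
Define $\mathcal G=\{\Gamma_1+\Gamma_2\le\Gamma\}$. This event depends only on $(x,A,y,F)$, and $\Gamma_2$ does not depend on $F$.

*The density bound.* Fix a leaf $T$, and let $D_T$ be the set of indices in its diagonal pairs. For $F$ compatible with $T$, put $h=|F\cap D_T|$. Given $(x,F)$, the density of $(A,y,T)$ is
$$\prod_{(i,j)\in T}L_{ij}\ \prod_{j\in F\setminus D_T}L_{jj}\ \cdot\ \frac{\operatorname{per}(\text{remaining matrix})}{k!}.$$
The remaining matrix has size $k-m+h$. On $\mathcal G$, the last factor is therefore at most $e^{\Gamma-\Gamma_2}(k-m)^{h-m}$.

Now average over $F$. For fixed $F\cap D_T$, Maclaurin's inequality gives
$$\binom N\ell^{-1}\sum_{F\setminus D_T}\ \prod_{j\in F\setminus D_T}L_{jj}\le\binom N\ell^{-1}\binom N{\ell-h}\bar L^{\ell-h}\le(\ell/k)^h\max\{1,\bar L\}^\ell.$$
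Summing over the subsets of $D_T$, we bound the density on $\mathcal G$ by
$$e^{\Gamma-\Gamma_2}\max\{1,\bar L\}^\ell\,\frac{(\ell+1)^{|D_T|}}{(k-m)^m}\prod_{(i,j)\in T}L_{ij}\le e^\Gamma W_x(T).$$
It remains to show that $\mathcal G$ holds w.h.p.

*The size of $\Gamma_2$.* Its first term is $o(m)$. The permutation has $\alpha N$ fixed points on average, and $\mathbb EL_{jj}=\tau^{-2}$ at each of them. At any other index, $L_{jj}$ has mean one and second moment $\tau^{-2}$. Given $\pi$, it is independent of all but at most two other diagonal entries. Hence
$$\mathbb E\,\ell\log_+\bar L\le\ell\big(\alpha\tau^{-2}+\tau^{-1}\sqrt{3/N}\big)=O(\Delta).$$
For the last term, use $\log_+z\le z$ at fixed points and $\log_+z\le z^2$ elsewhere. Its mean is at most $2N\alpha^2/(\beta\tau)^2=O(\Delta)$. Thus $\Gamma_2=o(m)+O_P(\Delta)$.

*The size of $\Gamma_1$.* Since $n\sim N$, Lemma 2 and (4) give
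$$\Gamma_1\le\max_{I,J}\frac1n\sum_{i\in F^c\setminus I,\ j\in F^c\setminus J}(L_{ij}-1)+O_P(\Delta).$$
On $F^c\times F^c$, let $B_{ij}=L_{ij}-1$ if $i\ne\pi(j)$, and $B_{ij}=0$ otherwise. By (4), we may replace $L_{ij}-1$ by $B_{ij}$ in this bound.

Given $(F,\pi)$, distinct entries of $B$ are uncorrelated unless they involve the same two true pairs. The total sum of $B$ is therefore $O_P(N/\tau)$. We delete at most $2mN$ entries, each at least $-1$. Hence $\Gamma_1\le3m+O_P(\Delta)$, which proves the first assertion.

For fixed $\sigma$, we treat the deleted entries by inclusion and exclusion. The squared row and column sums of $B$ add up to $O_P(N^2)$. By Cauchy–Schwarz, any $m$ rows or columns contribute $O_P(\sqrt m\,N)$. Their intersection contributes at most
$$m\Big(\sum_{I\times J}B_{ij}^2\Big)^{1/2}\le m\Big(mN+\sum_{i,j}B_{ij}^2\,\mathbf 1\{B_{ij}^2>N/m\}\Big)^{1/2}=o_P(mN),$$
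by dominated convergence. These bounds are uniform in $I$ and $J$. Thus $\Gamma_1\le o_P(m)+O_P(\Delta)$, which proves the second assertion. ∎

The next lemma is a weighted form of Bregman's inequality. Extensions of this type are known [16].

**Lemma 2.** *If an $n\times n$ matrix $Z$ satisfies $0<Z_{ij}\le M_j$, then*
$$\log\frac{\operatorname{per}Z}{n!}\le\frac1n\sum_{i,j}(Z_{ij}-1)+\frac{3+\log n}{n}\sum_jM_j.$$

*Proof.* Bregman's theorem [15] bounds the permanent of a zero-one matrix with column sums $r_j\ge1$ by $\prod_j(r_j!)^{1/r_j}$.

Let $c_j$ be the $j$th column sum of $Z$ and $r_j=\lceil c_j/M_j\rceil$. Column $j$ is dominated by $M_j$ times a convex combination of zero-one vectors with $r_j$ ones. Stirling's bound gives $(r!)^{1/r}\le(r+2+\log r)/e$. By multilinearity,
$$\operatorname{per}Z\le\prod_j\frac{c_j+(3+\log n)M_j}{e}.$$
Divide by $n!\ge(n/e)^n$ and use $\log z\le z-1$. ∎

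**Lemma 3.** *Let $(U_i,V_i)$, $i\le N$, be i.i.d. pairs. Let $K\ge0$ satisfy $\mathbb EK(U_1,v)\le1$ for all $v$, and put $c_j=N^{-1}\sum_iK(U_i,V_j)$. Then*
$$\max_{|J|\le m}\sum_{j\in J}(c_j-1)\le O_P\Big(\sqrt{m\,\mathbb EK(U_1,V_2)^2}\Big)+\frac1N\sum_iK(U_i,V_i).$$

*Proof.* Remove the term $i=j$ from $c_j$. Given $V_j$, the remainder has mean at most one. Its deviation $e_j$ from that mean satisfies $\mathbb Ee_j^2\le\mathbb EK(U_1,V_2)^2/N$. Finally, $\sum_{j\in J}e_j\le(m\sum_je_j^2)^{1/2}$, and Markov's inequality applies. ∎

**Lemma 4.** *(i) A ball of radius $r'$ contains at most a fraction $(r'/r)^{n-1}$ of a sphere of radius $r$ in $\mathbb R^n$. In particular, a cap of angular radius $\varphi\le\pi/2$ has relative measure at most $(\sin\varphi)^{n-1}$.*

*(ii) Let $x$ be uniform on the unit sphere of $\mathbb R^d$, and let $P$ be an orthogonal projection of rank $m\le d-2$. For any $f\ge0$, $z\in\mathbb R^d$ and $D,\kappa>0$,*
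$$\mathbb E\big[f(Px)\mathbf 1\{\|x-z\|^2\le D\}\big]\le(1+\kappa)^{m/2}\Big(\frac{D(1+\kappa)}{D+\kappa}\Big)^{(d-m-2)/2}\mathbb Ef\big(\sqrt{1+\kappa}\,Px\big).$$

*Proof.* The part of the sphere inside the ball lies on the boundary of the intersection of the two solid balls. Monotonicity of surface area for convex bodies gives the first claim. A cap of the unit sphere lies in a ball of radius $\sin\varphi$, which gives the second.

For (ii), put $\nu=(d-m-2)/2$. At a point $\zeta$ with $r^2=1-\|\zeta\|^2>0$, the densities of $Px$ and $\sqrt{1+\kappa}\,Px$ are, with a common constant $c$,
$$c\,r^{2\nu}\qquad\text{and}\qquad c\,(1+\kappa)^{-m/2}\Big(\frac{r^2+\kappa}{1+\kappa}\Big)^{\nu}.$$
By (i), given $Px=\zeta$, the event $\|x-z\|^2\le D$ has probability at most $\min\{1,D/r^2\}^\nu$. The claim follows from $\min\{r^2,D\}/(r^2+\kappa)\le D/(D+\kappa)$. ∎
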